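# The Exact Error Floor of Quantized Federated Learning: Stochastic Rounding Is Minimax Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) with low-precision weights saves energy on the devices, but it leaves an error that further communication cannot remove. This error floor determines how few bits a device can use, and existing convergence theorems for quantized FL only bound it from above. In this paper, the floor is determined together with its constant. For $L$-smooth, $\mu$-strongly convex losses with $d$ weights of $n$ bits each, it is

$$\psi_\star=\frac{L-\mu}{4}\left(1-\sqrt{\frac{\mu}{L}}\right)\frac{d}{4^{n}}.$$

First, quantized FedAvg with an averaged output is shown to reach $\psi_\star$ under non-iid data, local iterations, device sampling and uplink quantization, with no bound on the gradient norm. Then, it is proved that no algorithm with a fixed coordinatewise $n$-bit format can guarantee less than $(1-7\max\{d^{-1/2},2^{-n}\})\psi_\star$, even from unlimited exact losses and gradients. The corresponding limit on the parameter error is also found, and the last iterate attains it. Finally, the best vector codebook of the same rate is shown to lower the floor asymptotically by exactly the factor $\pi e/2$. For the system constants of Kim, Saad, Mozaffari and Debbah, the required precision falls from 15 bits to 7, and 6 bits are provably insufficient.

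## I. Introduction

In quantized FL, each device keeps a real-valued copy of the model but evaluates its gradients at a rounded copy. Fewer bits make arithmetic and memory access cheaper. However, an unbiased rounding of the weights does not give an unbiased gradient, so training stalls at a positive error. An energy-efficient design must keep this floor below the target accuracy, and any slack in the estimate of the floor is paid for in bits at every iteration.

Several works have bounded this error. The work in [2] analyzed centralized training with quantized weights and obtained a floor that is linear in the grid spacing. Kim, Saad, Mozaffari and Debbah [1] treated FedAvg [3] with $n$-bit weights and $m$-bit uploads. Their Theorem 1 states that, after $T$ rounds of $I$ local iterations,

$$\mathbb E[F(w_T)]-F(w^*)\le\frac{L\beta}{2(\beta\mu-1)}\left[\frac{\beta\psi_2}{TI+\gamma}+\frac{d(\rho-\mu)}{4^n}\right].\tag{1}$$

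Here $\beta>1/\mu$, $\gamma$ and $\rho\gg1$ are learning-rate parameters, and $\psi_2$ involves a uniform bound on the gradient norm. The proof uses $\rho\eta_t\ge1$, which a vanishing learning rate $\eta_t$ eventually violates. Roth and Lampe [4] revised this analysis and extended it to split learning. Their floor also carries the prefactor $L/\mu$, and it grows with the heterogeneity of the data. In centralized optimization, the shifted-point argument of Devolder, Glineur and Nesterov [5] avoids this prefactor. Applied to stochastic rounding, it gives the floor $Ld4^{-n}/2$.

Tight floors are known when performance is measured at the quantized weights themselves. The work in [6] gives a sharp constant for one trained layer, and the work in [7] shows tightness through a quadratic whose minimizer lies between grid points. However, the model in (1) is the real-valued model held by the base station (BS). For that model, quadratics cause no floor, since their gradients are affine. To the best of our knowledge, neither the exact floor in this setting nor the optimality of stochastic rounding has been established.

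The main contribution of this paper is to settle both questions for large $d$ and $n$, uniformly in $L/\mu$. In particular:

- We prove a convergence theorem whose floor $\psi_\star$ is independent of the heterogeneity. It is smaller than the floor in (1) by a factor of more than $2L/\mu$ whenever $\rho\ge L$. It is always less than half of the shifted-point bound, and it vanishes quadratically as $\mu\to L$.
- We prove a lower bound with the same constant. It covers all algorithms and all fixed coordinatewise formats, including floating-point and other nonuniform ones.
- We show that the exact floor for the squared parameter error is $(L-\mu)^2d4^{-n}/(4\mu L)$ when $L/\mu\le2^n$.
- We determine the asymptotic floor of the best codebook with $n$ bits per weight. Vector quantization saves $\frac12\log_2(\pi e/2)\approx1.05$ bits per weight, and no more.

Section II describes the model, and Section III presents the results. Section IV evaluates them numerically, and Section V concludes. The longer proofs are in the Appendix.

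## II. System Model

A BS and $N$ devices minimize $F=\sum_{k=1}^Np_kF_k$, where $F_k:\mathbb R^d\to\mathbb R$ is the loss of device $k$ and $p$ is a probability vector. We write $w^*$ for the minimizer of $F$ and set $F^*=F(w^*)$. As in [1], heterogeneity is measured by $\Gamma=F^*-\sum_kp_k\min F_k$. All norms are Euclidean.

### A. Quantized Weights

The $n$-bit fixed-point format has spacing $\delta=2^{1-n}$, range $\mathcal W=[-1,1-\delta]^d$ and grid $\mathcal G=\delta\mathbb Z^d\cap\mathcal W$. Stochastic rounding $Q$ moves each coordinate to one of its two neighboring levels, with the probabilities that preserve its mean. Each coordinate then has variance at most $\delta^2/4$. Hence, for $x\in\mathcal W$,

$$\mathbb E[Q(x)]=x,\qquad \mathbb E\|Q(x)-x\|^2\le V,\tag{2}$$

with $V=d4^{-n}$. Our upper bounds hold for every random map from $\mathcal W$ to a finite codebook that satisfies (2) with some $V$. As in the convergence analysis of [1], the rounding of activations is not modeled.

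### B. FL Model

Let $\mathrm{clip}$ be the projection onto $\mathcal W$, and let $w_0\in\mathcal W$. Round $t$ proceeds as follows, with fresh randomness in every operation.

1. The BS draws $K$ devices independently from $p$ and sends them $w_t$.
2. For each draw $k$, the device sets $z_0=w_t$ and computes, for $\tau=0,\dots,I-1$,
$$x_\tau=\mathrm{clip}(z_\tau),\qquad q_\tau=Q(x_\tau),\qquad z_{\tau+1}=z_\tau-\frac{\eta_t}{I}\nabla F_k(q_\tau,\xi_\tau),$$
where $\nabla F_k(\cdot,\xi)$ is a stochastic gradient.
3. The device sends the norm of $z_I-w_t$, together with the normalized vector rounded stochastically to $2^m$ equally spaced levels of $[-1,1]$, as in [8].
4. The BS adds the mean of the $K$ decoded updates to $w_t$ and clips the sum to obtain $w_{t+1}$.

A decoded update is unbiased, and its variance is at most $\omega\|z_I-w_t\|^2$ with $\omega=d/(2^m-1)^2$. Apart from the placement of the clipping and of the uplink levels, this is the algorithm of [1]. The proof in [1] omits clipping, whereas ours includes it.

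## III. The Exact Error Floor

**Assumption 1.** The following hold with $0<\mu<L$.

- Each $F_k$ is $L$-smooth and $\mu$-strongly convex.
- The stochastic gradients of device $k$ are unbiased, with variance at most $\sigma_k^2$.
- The minimizer $w^*$ lies in $\mathcal W$.

The first two conditions are those of [1]. The third is needed for a clipped model to approach $w^*$ at all. The bounded-gradient condition of [1] is dropped. We write

$$\kappa=\frac L\mu,\qquad\Lambda=L-\mu,\qquad\lambda=1-\frac1{\sqrt\kappa},\qquad\psi(V)=\frac{\lambda\Lambda V}{4},\qquad\sigma^2=\sum_kp_k\sigma_k^2,$$

so that $\psi_\star=\psi(d4^{-n})$.

### A. Convergence Rate

The following lemma describes the mean gradient at rounded weights. The parameter $r$ accounts for the drift of the local models.

**Lemma 1.** *Fix $w\in\mathbb R^d$. Let $(k,x,q)$ be random, with $k\sim p$ and*

$$\mathbb E[q\mid k,x]=x,\qquad\mathbb E\|q-x\|^2\le V,\qquad\mathbb E\|x-w\|^2\le r^2.$$

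*Set $h=\mathbb E[\nabla F_k(q)]$. If $r=0$, then*

$$F(w)-F^*+\frac{\|h\|^2}{2L}\le\langle h,w-w^*\rangle+\psi(V).\tag{3}$$

*For every $r\ge0$ and $\alpha\in(0,1]$,*

$$(1-\alpha)\big(F(w)-F^*\big)+\frac{\|h\|^2}{4L}\le\langle h,w-w^*\rangle+(1+\alpha)\psi(V)+\frac{2Lr^2}{\alpha},\tag{4}$$

$$\Big\|h-\frac{L+\mu}{2}(w-w^*)\Big\|\le\frac\Lambda2\sqrt{\|w-w^*\|^2+V}+Lr.\tag{5}$$

*Proof:* See Appendix A. ∎

For $V=0$, (3) is the classical inequality for smooth convex functions. Rounding therefore costs only the additive term $\psi(V)$, although $h$ is a biased gradient. This leads to our convergence theorem.

**Theorem 1.** *Let Assumption 1 and (2) hold, and fix $\alpha\in(0,1/6]$. Define*

$$\chi=\frac{1+\omega}{K},\qquad\Psi=\frac{\sigma^2}{I}+2L\Gamma+L^2V,\qquad\gamma=\frac{24\kappa\max\{1,\chi\}}{\alpha^2},\qquad\eta_t=\frac{3}{\alpha\mu(t+\gamma)}.$$

*(a) Let $\bar w_T$ be the average of $w_0,\dots,w_{T-1}$ with weights proportional to $(t+\gamma-1)(t+\gamma-2)$. Then*

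$$\mathbb E[F(\bar w_T)]-F^*\le(1+8\alpha)\psi(V)+\frac{48\chi\Psi}{\alpha\mu(T+\gamma)}+\frac{1152L\Psi}{\alpha^3\mu^2(T+\gamma)^2}+\frac{3\alpha\mu\gamma^3\|w_0-w^*\|^2}{T(T+\gamma)^2}.\tag{6}$$

*(b) For a constant $C$ that does not depend on $T$, the last iterate satisfies*

$$\mathbb E\|w_T-w^*\|^2\le\frac{\Lambda^2V}{4\mu L}+\frac{C}{T+\gamma},\qquad \mathbb E[F(w_T)]-F^*\le\frac{\Lambda^2V}{8\mu}+\frac{LC}{2(T+\gamma)}.\tag{7}$$

*Proof:* See Appendix B. ∎

With $\alpha=T^{-1/4}$, the right side of (6) tends to $\psi(V)$ as $T\to\infty$. Thus $I$, $K$, $m$, $\sigma$ and $\Gamma$ affect how fast this level is approached, but not the level itself. The average $\bar w_T$ is formed at the BS and costs the devices nothing.

The $1/T$ term in (6) decreases with both $K$ and $I$, whereas the one in (1) eventually grows linearly in $I$. Our treatment of the $T$-dependent terms follows standard arguments [9], [10]. The new ingredient is Lemma 1.

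### B. A Matching Lower Bound

Let $\mathcal C\subset\mathbb R^d$ be a finite codebook. A *$\mathcal C$-algorithm* requests finitely many stochastic gradients at points of $\mathcal C$ and then outputs any point $\hat w\in\mathbb R^d$. It may be adaptive and randomized, and its computation and communication are unlimited. The *minimax floor* is

$$\mathcal E(\mathcal C)=\inf_{\mathcal C\text{-algorithms}}\ \sup_{\text{instances}}\ \big(\mathbb E[F(\hat w)]-F^*\big).$$

The supremum is over the instances that satisfy Assumption 1 with given $L$ and $\mu$ and given upper bounds on $\sigma$ and $\Gamma$. Theorem 1 shows that $\mathcal E(\mathcal G)\le\psi_\star$.

For the converse, we construct losses that differ only inside a cylinder containing no point of the codebook.

**Lemma 2.** *Let $J\ge2$ be a power of two with $b=J-1<d$, and write $w=(w',w'')\in\mathbb R^b\times\mathbb R^{d-b}$. Suppose that some $c''\in[-1,1-\delta]^{d-b}$ satisfies $\|q''-c''\|\ge R>0$ for all $q\in\mathcal C$. Let $0<s\le\min\{\kappa,b/R^2\}$.*

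*Then there are $L$-smooth, $\mu$-strongly convex functions $F^1,\dots,F^J$, with minimizers $w^1,\dots,w^J\in\mathcal W$, whose values and gradients coincide on $\mathcal C$. Moreover, for every $w\in\mathbb R^d$,*

$$\frac1J\sum_u\big(F^u(w)-F^u(w^u)\big)\ge\Big(1-\frac1J\Big)\Big(1-\frac1{2s}-\frac{s}{2\kappa}\Big)\frac{\Lambda R^2}{4},\tag{8}$$

$$\frac1J\sum_u\|w-w^u\|^2\ge\Big(1-\frac1J\Big)\frac{s\Lambda^2R^2}{4L^2}.\tag{9}$$

*Proof:* See Appendix C. ∎

**Theorem 2.** *Let $\mathcal C=\mathcal C_1\times\dots\times\mathcal C_d$, where each $\mathcal C_i\subset\mathbb R$ has at most $2^n$ elements. Let $\vartheta=\max\{d^{-1/2},2^{-n}\}$. Then*

$$\mathcal E(\mathcal C)\ge(1-7\vartheta)\psi_\star.$$

*In particular,*

$$(1-7\vartheta)\,\psi_\star\le\mathcal E(\mathcal G)\le\psi_\star.\tag{10}$$

*If $\kappa\le2^n$, then every $\mathcal C$-algorithm also has, on some instance,*

$$\mathbb E\|\hat w-w^*\|^2\ge(1-7\vartheta)\frac{\Lambda^2d4^{-n}}{4\mu L}.$$

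*Both lower bounds hold even if all devices have the same loss and every query returns its exact value and gradient.*

*Proof:* We may assume that $\vartheta<1/7$. Let $J$ be the least power of two with $J\ge d\vartheta+1$. Since $d\vartheta\ge1$ and $d\vartheta^2\ge1$,

$$d\vartheta\le b\le3d\vartheta<d,\qquad 1/J\le\vartheta,\qquad d4^{-n}/b\le\vartheta.\tag{11}$$

Suppose that Lemma 2 applies with some $R^2\le d4^{-n}$. Draw $u$ uniformly and give $F^u$ to every device. The answers to all queries are independent of $u$, and hence so is $\hat w$. Therefore, (8) and (9) are lower bounds on the worst-case expected errors.

Take $s=\min\{\sqrt\kappa,b/R^2\}$. If $s=\sqrt\kappa$, the middle factor in (8) equals $\lambda$. Otherwise $s/\kappa<1/s$, and that factor is at least $1-R^2/b\ge1-\vartheta$. In both cases,

$$\mathcal E(\mathcal C)\ge(1-2\vartheta)\,\psi(R^2).\tag{12}$$

It remains to find $c''$. The compact interval $[-1,1-\delta]$ has length $2(1-2^{-n})$, so $2^n$ open intervals of radius $(1-2^{-n})2^{-n}$ cannot cover it. Choosing an uncovered point in each coordinate gives

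$$R^2=(d-b)(1-2^{-n})^24^{-n}\ge(1-5\vartheta)\,d4^{-n}.$$

Together with (12), this proves the first claim. If $\kappa\le2^n$, then $\kappa R^2\le d2^{-n}\le b$. We may therefore take $s=\kappa$ in (9), which proves the bound on the parameter error. ∎

Theorem 2 shows that error feedback, variance reduction, loss evaluations and nonuniform levels cannot improve the leading constant of the worst-case floor. It also explains the factor $L/\mu$ in earlier bounds. A proof that bounds the parameter error and then multiplies by $L/2$ cannot asymptotically go below $\Lambda^2V/(8\mu)$.

By (10), a target accuracy $\epsilon$ is attainable whenever $n$ exceeds

$$n_\star=\frac12\log_2\frac{(L-\mu)\big(1-\sqrt{\mu/L}\big)\,d}{4\epsilon}.$$

It is unattainable whenever $\vartheta<1/7$ and $n<n_\star+\frac12\log_2(1-7\vartheta)$.

*Remark 1 (small $d$ or $n$).* The bound $\mathcal E(\mathcal G)\ge\psi_\star/2$ holds for all $d,n\ge1$. To see this, place the origin at the center of $\mathcal W$. Let $F^\pm(w)=\sum_i\phi_\pm(w_i)$, where $\phi_\pm(0)=0$ and

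$$\phi_\pm'(x)=\tfrac{L+\mu}{2}x\pm\tfrac\Lambda2\max\{2^{-n}-|x|,0\}.$$

These losses satisfy Assumption 1 and have equal gradients on $\mathcal G$. Their sum is nonnegative. By smoothness, each has minimum at most $-\|\nabla F^\pm(0)\|^2/(2L)=-\frac12(1+\kappa^{-1/2})\psi_\star$, which gives the claim.

### C. The Best Codebook of a Given Rate

We next allow the weights to be encoded jointly. Let $\mathcal E_{d,n}$ be the infimum of $\mathcal E(\mathcal C)$ over all $\mathcal C\subset\mathbb R^d$ with at most $2^{nd}$ points. This includes block formats with shared scales, provided that the scale bits are counted.

**Theorem 3.** *For all $0<\mu<L$,*

$$\lim_{n\to\infty}\liminf_{d\to\infty}\frac{\mathcal E_{d,n}}{\psi_\star}=\lim_{n\to\infty}\limsup_{d\to\infty}\frac{\mathcal E_{d,n}}{\psi_\star}=\frac{2}{\pi e}.$$

*Proof:* See Appendix D. ∎

One additional bit divides $\psi_\star$ by four. Hence fixed-point stochastic rounding is asymptotically within $1.05$ bits per weight of every possible representation. The optimal codebook comes from an existence theorem, and we do not claim that it can be used efficiently.

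## IV. Numerical Results and Analysis

We evaluate the bounds at the constants used in [1], namely $L=0.097$, $\mu=0.05$, $\rho=100$, $d=0.41\times10^6$ and $\epsilon=0.1$. The entries below are values of the formulas, not training experiments. For (1), we use the most favorable limit $\beta\to\infty$.

| Bound | Floor divided by $d4^{-n}$ | Least $n$ with floor below $\epsilon$ |
|---|---|---|
| Theorem 1 of [1] | $96.95$ | 15 |
| Shifted-point argument [5] | $0.0485$ | 9 |
| Theorem 1(b), last iterate | $0.00552$ | 8 |
| Theorem 1(a), averaged model | $0.00331$ | 7 |

At $n=7$, we have $\psi_\star\approx0.083<\epsilon$. At $n=6$, Theorem 2 gives a worst-case error above $0.29$ for every algorithm and every coordinatewise format. Seven bits is therefore the exact minimum for this class of losses.

## V. Conclusion

We have determined the error floor of quantized FL for smooth, strongly convex losses, including its constant and its full dependence on the condition number. FedAvg with stochastic rounding attains it, and no algorithm with a coordinatewise format improves it by more than a relative amount $7\max\{d^{-1/2},2^{-n}\}$. We have also found the exact floor for the parameter error and the exact gain from vector quantization. Two questions remain open: whether the last iterate attains $\psi_\star$ in loss, and what the optimal $T$-dependent terms are near the floor.

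## Appendix

### A. Proof of Lemma 1

Translate so that $w=0$, and write $y=w^*$ and $e=F(0)-F^*$. The functions $f_k=F_k-\frac\mu2\|\cdot\|^2$ and $f=\sum_kp_kf_k$ are convex and $\Lambda$-smooth. Every such function $\phi$ satisfies [11, Thm. 2.1.5]

$$\phi(v)\ge\phi(u)+\langle\nabla\phi(u),v-u\rangle+\frac{\|\nabla\phi(u)-\nabla\phi(v)\|^2}{2\Lambda}.\tag{13}$$

We combine instances of (13) with suitable weights, in the manner of performance estimation [12]. Set

$$g=\nabla f(0),\qquad h_0=\mathbb E[\nabla f_k(q)]=h-\mu\mathbb E[x],$$

and note that $\nabla f(y)=-\mu y$.

*Step 1: comparison through the rounded point.* Let $a=\nabla f_k(q)-\nabla f_k(0)$ and $a'=\nabla f_k(q)-\nabla f_k(y)$. Adding (13) for $f_k$ at $(u,v)=(0,q)$ and at $(u,v)=(q,y)$ gives

$$f_k(0)-f_k(y)\le\langle a,q\rangle-\langle\nabla f_k(q),y\rangle-\frac{\|a\|^2+\|a'\|^2}{2\Lambda}.\tag{14}$$

Conditionally on $(k,x)$, the vectors $a$ and $a'$ have the same centered part $\zeta=\nabla f_k(q)-\mathbb E[\nabla f_k(q)\mid k,x]$. By Jensen's inequality,

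$$\mathbb E\|a\|^2\ge\|h_0-g\|^2+\mathbb E\|\zeta\|^2,\qquad\mathbb E\|a'\|^2\ge\|h_0+\mu y\|^2+\mathbb E\|\zeta\|^2.$$

Since $\|a\|\le\Lambda\|q\|$, Young's inequality and the Cauchy–Schwarz inequality give

$$\mathbb E\langle a,q\rangle=\mathbb E\langle\zeta,q-x\rangle+\mathbb E\langle a,x\rangle\le\frac{\mathbb E\|\zeta\|^2}{\Lambda}+\frac{\Lambda V}{4}+\Lambda(\sqrt V+r)r.$$

The terms in $\zeta$ cancel in the expectation of (14). With $B=\Lambda(\sqrt V/2+r)^2$, we obtain

$$f(0)-f(y)\le B-\langle h_0,y\rangle-\frac{\|h_0-g\|^2+\|h_0+\mu y\|^2}{2\Lambda}.\tag{15}$$

*Step 2: direct comparison.* Applying (13) to $f$ at $(0,y)$ gives

$$f(0)-f(y)\le-\langle g,y\rangle-\frac{\|g+\mu y\|^2}{2\Lambda}.\tag{16}$$

*Step 3: combination.* Add $\lambda$ times (15) to $1-\lambda$ times (16), and use $e=f(0)-f(y)-\frac\mu2\|y\|^2$. With $\nu=\sqrt{\mu L}=(1-\lambda)L$, this yields

$$\begin{aligned}2\Lambda(\lambda B-e)&\ge\|g\|^2+\nu^2\|y\|^2+2\nu\langle g,y\rangle+2\lambda\|h_0\|^2-2\lambda\langle h_0,g\rangle+2\lambda L\langle h_0,y\rangle\\&=\|g+\nu y-\lambda h_0\|^2+(2\lambda-\lambda^2)\|h_0\|^2+2\lambda(L+\nu)\langle h_0,y\rangle.\end{aligned}$$

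We have $2\lambda-\lambda^2=\Lambda/L$ and $\lambda(L+\nu)=\Lambda$. Dropping the first square therefore gives

$$e+\frac{\|h_0\|^2}{2L}\le-\langle h_0,y\rangle+\lambda B.\tag{17}$$

For $r=0$, this is (3). For general $r$, we use $\|h-h_0\|\le\mu r$ and $\frac\mu2\|y\|^2\le e$ to get

$$\lambda B\le(1+\alpha)\psi(V)+\frac{2\Lambda r^2}{\alpha},\qquad-\langle h_0,y\rangle\le-\langle h,y\rangle+\alpha e+\frac{\mu r^2}{2\alpha},\qquad\|h_0\|^2\ge\frac{\|h\|^2}{2}-\mu^2r^2.$$

After substitution in (17), the coefficient of $r^2$ is $2\Lambda/\alpha+\mu/(2\alpha)+\mu^2/(2L)\le2L/\alpha$. This proves (4).

*Step 4: proof of (5).* Adding (13) at $(u,v)$ and at $(v,u)$ shows that the map $\nabla f_k-\frac\Lambda2\mathrm{id}=\nabla F_k-\frac{L+\mu}{2}\mathrm{id}$ is $\frac\Lambda2$-Lipschitz. Compare its values at $q$ and $y$, and take expectations. Since $\nabla F(y)=0$,

$$\Big\|h-\frac{L+\mu}{2}(\mathbb E[x]-y)\Big\|\le\frac\Lambda2\sqrt{V+(\|y\|+r)^2}\le\frac\Lambda2\Big(\sqrt{V+\|y\|^2}+r\Big).$$

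Now (5) follows from $\|\mathbb E[x]\|\le r$. ∎

### B. Proof of Theorem 1

*Step 1: the local iterations.* Condition on $w_t=w$, and write $\eta=\eta_t$ and $e=F(w)-F^*$. The choice of $\gamma$ ensures that

$$\eta\le\frac{\alpha}{8L\max\{1,\chi\}}.\tag{18}$$

For one draw $k\sim p$, define

$$H_j=\frac1I\sum_{\tau<j}\nabla F_k(q_\tau,\xi_\tau),\qquad U^2=\max_{0\le j\le I}\mathbb E\|H_j\|^2.$$

The number $U$ is finite because the codebook is finite. Clipping is nonexpansive and fixes $w$, so $\mathbb E\|x_\tau-w\|^2\le\eta^2U^2$.

Split each stochastic gradient into three parts:

- The part $\nabla F_k(w)$ has second moment at most $2L\sum_kp_k(F_k(w)-\min F_k)=2L(e+\Gamma)$.
- The part $\nabla F_k(q_\tau)-\nabla F_k(w)$ has root mean square at most $L(\sqrt V+\eta U)$.
- The sampling noises are martingale differences with second moments at most $\sigma^2$.

Minkowski's inequality gives

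$$U\le\sqrt{2L(e+\Gamma)}+L(\sqrt V+\eta U)+\sigma/\sqrt I.$$

Since $L\eta\le1/8$ and $3(8/7)^2<4$, it follows that

$$U^2\le8Le+4\Psi.\tag{19}$$

*Step 2: one communication round.* Let $h=\mathbb E[H_I]$. The $K$ decoded updates are independent, with mean $-\eta h$ and second moment at most $(1+\omega)\eta^2U^2$. Because $w^*\in\mathcal W$,

$$\mathbb E\|w_{t+1}-w^*\|^2\le\|w-w^*\|^2-2\eta\langle h,w-w^*\rangle+\eta^2\|h\|^2+\chi\eta^2U^2.\tag{20}$$

Take $\tau$ uniform on $\{0,\dots,I-1\}$ and independent of everything else. Then Lemma 1 applies to $(k,x_\tau,q_\tau)$ with this $h$ and with $r=\eta U$. Insert (4) in (20). The terms in $\|h\|^2$ have a nonpositive sum, because $\eta\le1/(2L)$. Hence

$$\mathbb E\|w_{t+1}-w^*\|^2\le\|w-w^*\|^2-2\eta(1-\alpha)e+2\eta(1+\alpha)\psi(V)+\Big(\chi\eta^2+\frac{4L\eta^3}{\alpha}\Big)U^2.$$

We now apply (19). By (18), $8L(\chi\eta^2+4L\eta^3/\alpha)\le2\alpha\eta$. Also, $2e\ge\mu\|w-w^*\|^2$. With the unconditional expectations $A_t=\mathbb E\|w_t-w^*\|^2$ and $e_t=\mathbb E[F(w_t)]-F^*$, we obtain

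$$A_{t+1}\le(1-\alpha\mu\eta_t)A_t-2\eta_t(1-3\alpha)e_t+2\eta_t(1+\alpha)\psi(V)+4\Psi\Big(\chi\eta_t^2+\frac{4L\eta_t^3}{\alpha}\Big).$$

*Step 3: proof of (a).* Write $s_t=t+\gamma$. Dividing by $2\eta_t$ gives

$$(1-3\alpha)e_t\le(1+\alpha)\psi(V)+\frac{\alpha\mu}{6}\big[(s_t-3)A_t-s_tA_{t+1}\big]+\frac{6\chi\Psi}{\alpha\mu s_t}+\frac{72L\Psi}{\alpha^3\mu^2s_t^2}.$$

Multiply by $\pi_t=(s_t-1)(s_t-2)$ and sum over $t<T$. The bracketed terms telescope to at most $\gamma^3A_0$.

Let $P=\sum_{t<T}\pi_t$. We have $s_t^2/2\le\pi_t\le s_t^2$, and the mean of the $s_t$ is at least $(T+\gamma)/2$. The Cauchy–Schwarz inequality then gives

$$\frac1P\sum_{t<T}\frac{\pi_t}{s_t}\le\frac{4}{T+\gamma},\qquad\frac1P\sum_{t<T}\frac{\pi_t}{s_t^2}\le\frac TP\le\frac{8}{(T+\gamma)^2}.$$

By convexity, $\mathbb E[F(\bar w_T)]-F^*\le\sum_t\pi_te_t/P$. Finally, $1/(1-3\alpha)\le2$ and $(1+\alpha)/(1-3\alpha)\le1+8\alpha$. This proves (6).

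*Step 4: proof of (b).* Squaring (5) gives

$$(L+\mu)\langle h,w-w^*\rangle\ge\mu L\|w-w^*\|^2-\frac{\Lambda^2V}{4}-\Lambda Lr\sqrt{\|w-w^*\|^2+V}-L^2r^2.$$

Since $\mathcal W$ is compact, (19) bounds $U$ uniformly in $t$ and $w$. Moreover, $\|h\|\le U$ and $r=\eta U$. With $A_\star=\Lambda^2V/(4\mu L)$, inequality (20) therefore yields

$$A_{t+1}-A_\star\le\Big(1-\frac{2\mu L\eta_t}{L+\mu}\Big)(A_t-A_\star)+\frac{C_1}{s_t^2},$$

where $C_1$ does not depend on $t$. The contraction factor lies in $[0,1-2/s_t]$. By induction, $A_t-A_\star\le C/s_t$ with $C=\max\{C_1,\gamma A_0\}$. The second bound in (7) follows from $L$-smoothness. ∎

### C. Proof of Lemma 2

We smooth a maximum of simple convex functions by infimal convolution, a device used for oracle lower bounds in [13].

*Step 1: construction.* Move the origin to $(c',c'')$, where $c'$ is the center of $[-1,1-\delta]^b$. Then $\mathcal W$ contains $[-\frac12,\frac12]^b\times\{0\}$, and every $q\in\mathcal C$ has $\|q''\|\ge R$.

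Delete the all-ones column of the Sylvester–Hadamard matrix of order $J$, and normalize the rows. This gives unit vectors $a_1,\dots,a_J\in\{\pm b^{-1/2}\}^b$ with $\sum_ua_u=0$ and $\langle a_u,a_j\rangle=-1/b$ for $j\ne u$. Set

$$D=\frac{\Lambda R^2}{4},\qquad D'=\Big(1-\frac1J\Big)D,\qquad t=\sqrt{\frac{sD'}{\Lambda}},\qquad\theta=\frac{D'}{t}.$$

For $v=(v',v'')$ and $u=1,\dots,J$, define the convex functions

$$\ell_u(v)=-\theta\langle a_u,v'\rangle,\qquad\phi_0(v)=\max_j\ell_j(v)+\frac{\Lambda R}{2}\|v''\|-D,\qquad\phi_u=\max\{\ell_u,\phi_0\}.$$

The losses are

$$F^u(w)=\min_v\Big\{\phi_u(v)+\frac\Lambda2\|w-v\|^2\Big\}+\frac\mu2\|w\|^2.\tag{21}$$

The first term is a Moreau envelope. It is convex and $\Lambda$-smooth, and its gradient is $\Lambda(w-v)$ at the unique minimizing $v$. Thus $F^u$ is $L$-smooth and $\mu$-strongly convex.

*Step 2: agreement on the codebook.* Suppose that $\|w''\|\ge R$, and let $v$ minimize $\phi_0(v)+\frac\Lambda2\|w-v\|^2$. This problem separates in $v'$ and $v''$, and its solution has $\|v''\|=\|w''\|-R/2\ge R/2$. Hence $\phi_0(v)\ge\max_j\ell_j(v)$, so $\phi_u(v)=\phi_0(v)$ for every $u$.

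Since $\phi_u\ge\phi_0$ everywhere, the same $v$ is the minimizer in (21) for every $u$. Therefore $F^u(w)$ and $\nabla F^u(w)$ do not depend on $u$.

*Step 3: the minimizers.* For fixed $v$, the expression in (21) is minimized over $w$ at $w=\Lambda v/L$. Consequently,

$$\min F^u=\min_v\Big\{\phi_u(v)+\frac{\Lambda}{2\kappa}\|v\|^2\Big\}.\tag{22}$$

Let $v_u=(ta_u,0)$. Then $\ell_u(v_u)=-D'$, and for $j\ne u$ we have $\ell_j(v_u)-D=D'/b-D=-D'$. So $\phi_u(v_u)=-D'$, and the affine minorants $\ell_u$ and $\ell_j-D$ ($j\neq u$) of $\phi_u$ are all tight at $v_u$.

It follows that $\partial\phi_u(v_u)$ contains $(-\theta a_j,0)$ for every $j$. It therefore contains their mean $0$, and the whole segment from $0$ to $(-\theta a_u,0)$. Since $\Lambda t/\kappa=\theta s/\kappa\le\theta$, this segment contains $-\Lambda v_u/\kappa$. Hence $v_u$ solves (22), and

$$w^u=\frac\Lambda L(ta_u,0),\qquad F^u(w^u)=-D'+\frac{sD'}{2\kappa}.\tag{23}$$

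Because $t^2\le sR^2/4\le b/4$, the coordinates of $w^u$ are at most $1/2$ in absolute value. Thus $w^u\in\mathcal W$.

*Step 4: separation.* Using $\phi_u\ge\ell_u$ in (21) gives

$$F^u(w)\ge\ell_u(w)-\frac{\theta^2}{2\Lambda}=\ell_u(w)-\frac{D'}{2s}.$$

The functions $\ell_u$ sum to zero. Averaging over $u$ and subtracting (23) proves (8).

The points $w^u$ also sum to zero, and each has squared norm $s\Lambda D'/L^2$. Hence $\frac1J\sum_u\|w-w^u\|^2=\|w\|^2+s\Lambda D'/L^2$, which proves (9). ∎

### D. Proof of Theorem 3

By Stirling's formula, a ball of radius $R$ in $\mathbb R^j$ has volume $(2\pi eR^2/j)^{j/2}e^{-o(j)}$, and this volume is always less than $(2\pi eR^2/j)^{j/2}$.

*Lower bound.* Let $n\ge3$ and $d\ge4^n$, so that $\vartheta=2^{-n}$. Choose $b$ as in (11), and set

$$j=d-b,\qquad R^2=\frac{j(2-\delta)^2}{2\pi e}\,4^{-nd/j}\le d4^{-n}.$$

Consider the open balls of radius $R$ around the projections $q''$ of at most $2^{nd}$ codewords. Their total volume is less than $(2-\delta)^j$, so they miss some $c''\in[-1,1-\delta]^j$.

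The derivation of (12) did not use the product structure of $\mathcal C$. Hence $\mathcal E_{d,n}\ge(1-2\vartheta)\psi(R^2)$. Since $1-3\cdot2^{-n}\le j/d\le1$, the ratio $R^2/(d4^{-n})$ tends to $2/(\pi e)$ as $n\to\infty$, uniformly in $d\ge4^n$.

*Upper bound.* Fix $c\in(2/(\pi e),1)$ and put $R^2=cd4^{-n}$. Rogers [14] proved that $\mathbb R^d$ has a lattice covering by equal balls with density $e^{o(d)}$. After scaling, we obtain a lattice with covering radius $R$ whose Voronoi cells have volume $(2\pi ec\,4^{-n})^{d/2}e^{-o(d)}$. Let $\mathcal C$ consist of the lattice points within distance $2R$ of $\mathcal W$.

We round as in dual quantization [15]. Each $x\in\mathcal W$ lies in a simplex of a fixed Delaunay triangulation of the lattice. The vertices of this simplex lie on a sphere with some center $o$ and with no lattice point in its interior. The radius of the sphere is therefore at most $R$, and the vertices belong to $\mathcal C$. Let $Q(x)$ be a vertex drawn according to the barycentric coordinates of $x$. Then

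$$\mathbb E[Q(x)]=x,\qquad\mathbb E\|Q(x)-x\|^2\le\mathbb E\|Q(x)-o\|^2\le R^2.$$

By Theorem 1, $\mathcal E(\mathcal C)\le\psi(R^2)=c\psi_\star$.

It remains to count the codewords. Their Voronoi cells lie within distance $3R$ of $\mathcal W$. The volume of that neighborhood is at most

$$\int_{\mathbb R^d}e^{2^n(9R^2-\operatorname{dist}(x,\mathcal W)^2)}\,dx\le M_n^d,\qquad M_n=e^{9\cdot2^{-n}}\big(2+\sqrt{\pi2^{-n}}\big).$$

Hence $|\mathcal C|\le2^{nd}\big(M_n/\sqrt{2\pi ec}\big)^de^{o(d)}$. Since $M_n\to2<\sqrt{2\pi ec}$, we have $|\mathcal C|\le2^{nd}$ for every sufficiently large $n$ and all sufficiently large $d$. Letting $c$ decrease to $2/(\pi e)$ completes the proof. ∎
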